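# An Asymptotically Optimal Particle Filter for Systems That Can Only Be Simulated

Claude

*Autonomous unpublished manuscript*

**Abstract—**Convergence theorems bound the error of a given particle filter, but they do not say how small the error could be. We answer this question to first order, for a fixed horizon, bounded likelihoods, and dynamics available only through a simulator. There is an explicit number $V$ such that no algorithm making $n$ simulator calls can improve on a Gaussian error of variance $V^2/n$, in the local asymptotic minimax sense. One particle filter attains this limit in $L^p$, without continuity assumptions, for every test function with a posterior moment of order above $\max(p,2)$. If the initial and transition densities are bounded, knowing that the dynamics are time invariant does not lower the limit, although it can lower the Cramér–Rao bound. For measurements with finitely many values, and moments of order above two, we also find and attain the least asymptotic excess mean square error of a recursive filter.

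## I. INTRODUCTION

Hu, Schön and Ljung [1], [2] proved that a particle filter converges in $L^p$ for unbounded functions. The aim here is to find the smallest error that any simulation-based method can achieve in their problem, and to construct a particle filter that achieves it.

The problem concerns a system with state $x_s$ and measurement $y_s$,

$$x_s=f_s(x_{s-1},v_s),\qquad y_s=k_s(x_s,e_s), \tag{1}$$

where $v_s$ and $e_s$ are independent noises. For a possibly unbounded function $\phi$, one wants to compute

$$I=E(\phi(x_t)\mid y_{1:t}). \tag{2}$$

The filter of [1], like the original one [3], uses the dynamics in only one way. It hands a state to a simulator and receives a random successor. With $n$ such calls its error is $O(n^{-1/2})$. The calls could be spent quite differently: one could revisit earlier times, probe states that no particle has reached, or fit a model to the answers. We allow all such strategies and do not charge for computation. Methods that evaluate transition densities or choose the noise $v_s$, such as [4], use more information and are not covered.

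Throughout, $t$ is fixed, the likelihoods are bounded and known, and $n\to\infty$. Optimality refers to the worst error over an arbitrarily small neighbourhood of the initial distribution and transition kernels.

- Theorem 3.1 gives the exact optimal $L^p$ error when $\phi$ has a posterior moment of order above $\max(p,2)$. A single algorithm attains it for all models.
- Theorem 3.2 shows that time invariance does not help when the densities are bounded, even though simulations could then be shared between time steps.
- Theorem 3.3 solves the mean square version of the problem for recursive filters, with finitely valued measurements and moments of order above two.

The ordinary filter can be far from these limits. Its variance can grow exponentially in $t$ while the optimum grows polynomially. It can also have infinite variance when a filter tuned to the model has error of order $n^{-1/2}$.

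Earlier work optimizes within a given family of algorithms. Starting from the central limit theorem [5], [6], optimal selection weights are derived in [7], [8], and a pilot run is used in [9] to distribute particles over time. Resampling within cells is the weighted ensemble method [10]. Allocation in proportion to a local standard deviation appears in [11], and for finite decision processes in [13]. The closest result is [12], which finds an optimal variance of the same form as $V^2$ for time averages, among weighted ensemble schemes. Our algorithm combines these ideas. What is new, to our knowledge, is optimality among all algorithms, together with attainment without knowledge or regularity of the model.

Local minimax bounds for simulated finite chains under fixed sampling are given in [14]. We borrow two further ideas from statistics. One is a perturbation that makes all design choices equally informative, used by Armstrong [15]. The other is the use of fine random perturbations to show that an information bound is unattainable, due to Ritov and Bickel [16].

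Section II defines $V$, the competing algorithms and the proposed filter. Section III contains the results and their proofs, and Section IV concludes. Three auxiliary lemmas are placed in the Appendix.

## II. BACKGROUND

### A. Models and Optimal Filters

A model $M$ consists of an initial distribution $\pi_0$ and Markov kernels $K_1,\dots,K_t$ on $\mathbb R^{n_x}$. To treat time zero like the other times, put $x_{-1}=0$ and $K_0(\cdot|x)=\pi_0$. Except in Theorem 3.3, the measurements are fixed and $\phi$ is real valued. Let $\rho_s(x)$ be the likelihood of $y_s$ given $x_s=x$, and let $\rho_0=1$.

As in [1], write $(\nu,\psi)=\int\psi\,d\nu$ and $K\psi(x)=\int\psi(z)K(dz|x)$. With $\Lambda_{r:s}=\prod_{k=r}^s\rho_k(x_k)$ and expectations over the Markov chain, define

$$(\mu_s,\psi)=E[\psi(x_s)\Lambda_{0:s}],\qquad H_s^\psi(x)=E[\psi(x_t)\Lambda_{s:t}\mid x_s=x]. \tag{3}$$

Here $\mu_{-1}=\delta_0$, and $H_s^\psi$ is set to zero where the integral is not absolutely convergent. Thus $\mu_s$ is the unnormalized filter. For integrable $\psi$ we have $(\mu_t,\psi)=(\mu_{s-1},K_sH_s^\psi)$ for each $s$. Put

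$$Z=(\mu_t,1),\qquad I=I(M)=(\mu_t,\phi)/Z,\qquad h_s=H_s^{\phi-I}/Z .$$

Let $\sigma_s(x)\in[0,\infty]$ be the standard deviation of $h_s$ under $K_s(\cdot|x)$. It measures how much one random transition from $x$ matters to the final estimate. The central quantity is

$$V=V(M)=\sum_{s=0}^t(\mu_{s-1},\sigma_s). \tag{4}$$

The neighbourhood $U_\varepsilon(M)$ consists of the models $M'$ with

$$e^{-\varepsilon}K_s(\cdot|x)\le K_s'(\cdot|x)\le e^{\varepsilon}K_s(\cdot|x)\quad\text{for all }x\text{ and }0\le s\le t .$$

### B. Simulation-Based Algorithms

A *call* specifies a pair $(s,x)$ and returns a fresh draw from $K_s(\cdot|x)$. An *algorithm with budget $n$* makes at most $n$ calls and outputs a number $\hat I_n$. Each call, and the output, may be any measurable function of the earlier answers and of independent random numbers. The functions $\rho_s$ and $\phi$ are known.

A *loss* $\ell$ is a nonnegative, continuous, nondecreasing function of the absolute value of its argument. For a set of models $U$, define

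$$r_n(U,\ell)=\inf_{\text{algorithms}}\ \sup_{M'\in U}E_{M'}\,\ell\big(\sqrt n\,(\hat I_n-I(M'))\big). \tag{5}$$

The algorithms in this infimum may depend on $U$.

### C. Particle Filters

Fix nested finite partitions $\mathcal P_n$ of $\mathbb R^{n_x}$ that generate the Borel sets. Their number of cells $L=L_n$ should satisfy $L\to\infty$ and $L=n^{o(1)}$. Slowly refined dyadic partitions of growing boxes, with one exterior cell, will do. For $B\in\mathcal P_n$, define

$$v_{s,B}^2=\mu_{s-1}(B)\,(\mu_{s-1},1_BK_sh_s^2)-(\mu_{s-1},1_BK_sh_s)^2. \tag{6}$$

The following algorithm estimates these numbers and applies Neyman allocation [17]. It is defined for all large $n$.

**Algorithm 1: Particle filter with learned allocation**

1) For each $s=0,\dots,t$, simulate $n_0=\lfloor n/(2L(t+1)^2)\rfloor$ independent *forks*. A fork is a path $x_{0:s}$ with two conditionally independent continuations to time $t$. Let $\langle\cdot\rangle$ denote an average over these forks. From the forks with $s=0$, compute $\tilde Z=\langle\Lambda_{0:t}\rangle$ and $\tilde I=\langle\phi(x_t)\Lambda_{0:t}\rangle/\tilde Z$.

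2) For each fork, let $R,R'$ be the values of $(\phi(x_t)-\tilde I)\Lambda_{s:t}/\tilde Z$ on its two continuations, and let $G_B=1_B(x_{s-1})\Lambda_{0:s-1}$. Put
$$\hat v_{s,B}^2=\big(\langle G_B\rangle\langle G_BRR'\rangle-\langle G_BR\rangle^2\big)_+ ,$$
or $\hat v_{s,B}=0$ if $\tilde Z=0$. With $a_{s,B}=\hat v_{s,B}+L^{-2}$, set
$$n_{s,B}=\Big\lfloor\frac{n}{(t+1)L^2}\Big\rfloor+\Big\lfloor\Big(1-\frac2L\Big)\frac{n\,a_{s,B}}{\sum_{s',B'}a_{s',B'}}\Big\rfloor. \tag{7}$$

3) Start from $\mu^n_{-1}=\delta_0$. For $s=0,\dots,t$ and each cell with $\mu^n_{s-1}(B)>0$, draw $n_{s,B}$ independent parents from $\mu^n_{s-1}$ conditioned on $B$. Call $K_s$ at each parent. Give each answer $z_i$ the weight $\omega_i\rho_s(z_i)$, where $\omega_i=\mu^n_{s-1}(B)/n_{s,B}$. These weighted points form $\mu^n_s$.

4) Output $\hat I_n=(\mu_t^n,\phi)/\max\{(\mu_t^n,1),1/L\}$.

The pilot in step 1 uses at most $n/L$ calls, so the total is at most $n$.

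Some facts about step 3 will be used repeatedly. They hold for any allocation determined by the pilot with $n_{s,B}\ge n_*$, provided $\rho_s\le1$. We have $\omega_i\le1/n_*$, and the $\omega_i$ of each stage sum to at most one. Induction on $s$ gives

$$E\sum_{i\text{ in stage }s}\omega_iF(z_i)=(\mu_{s-1},K_sF). \tag{8}$$

Since $H^\psi_s=\rho_sK_{s+1}H^\psi_{s+1}$ for $s<t$, the error telescopes into martingale differences:

$$(\mu_t^n-\mu_t,\psi)=\sum_i d_i,\qquad d_i=\omega_i\big(H_s^\psi(z_i)-E[H_s^\psi(z_i)\mid\text{past}]\big). \tag{9}$$

Here $s$ is the stage of draw $i$, and the past includes the pilot.

## III. OPTIMAL CONVERGENCE RESULT

The conditions are as follows.

**H0.** $Z>0$ and $(\mu_t,|\phi|)<\infty$.

**H1.** $0\le\rho_s\le1$ for all $s$.

**H2.** $(\mu_{t-1},K_t|\rho_t\phi|^q)<\infty$ for some $q>2$.

*Remark 3.1:* Any bounded likelihood satisfies H1 after scaling. Condition H2 holds if $\phi$ has a finite posterior moment of order $q$. The conditions of [1] make $\rho_t\phi$ bounded, so they imply H2 for every $q$.

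*Remark 3.2:* By Jensen's inequality and H1, for $r\ge1$,

$$(\mu_{s-1},K_s|H_s^\psi|^r)\le E\big[\Lambda_{0:s-1}|\psi(x_t)\Lambda_{s:t}|^r\big]\le(\mu_{t-1},K_t|\rho_t\psi|^r). \tag{10}$$

Below, $\zeta$ is a standard normal variable. If $V=\infty$, then $E\ell(V\zeta)$ means $\sup\ell$. The letters $C,c$ denote positive constants independent of $n$.

**Theorem 3.1:** Assume H0 and H1.

(a) For every $\varepsilon>0$ and every loss $\ell$,
$$\liminf_{n\to\infty}r_n(U_\varepsilon(M),\ell)\ge E\ell(V\zeta). \tag{11}$$

(b) Assume also H2. Let $\varepsilon_n\to0$, and run Algorithm 1 on any models $M_n\in U_{\varepsilon_n}(M)$. Then $V<\infty$, the error $\sqrt n(\hat I_n-I(M_n))$ converges in law to $V\zeta$, and
$$n^{p/2}E|\hat I_n-I(M_n)|^p\to V^pE|\zeta|^p,\qquad 0<p<q. \tag{12}$$

Consequently, under H0–H2 and for $0<p<q$, the lower and upper limits of $r_n(U_\varepsilon(M),|\cdot|^p)$ both tend to $V^pE|\zeta|^p$ as $\varepsilon\to0$.

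*Proof.*

**1: Perturbation.** Fix $b>0$. Let $h_s^b$ be $h_s$ clipped to $[-b,b]$, and let $\sigma_s^b(x)$ be its standard deviation under $K_s(\cdot|x)$. Define

$$g_s(x,z)=\frac{h_s^b(z)-K_sh_s^b(x)}{\max\{\sigma_s^b(x),1/b\}}. \tag{13}$$

This function is bounded. For every $x$, it has mean zero and variance at most one under $K_s(\cdot|x)$. Put

$$D_b=\sum_s\iint g_s(x,z)h_s(z)K_s(dz|x)\mu_{s-1}(dx).$$

Both $h_s^b$ and $h_s-h_s^b$ are nondecreasing functions of $h_s$, so their covariance is nonnegative. The inner integral is therefore at least $(\sigma_s^b)^2/\max\{\sigma_s^b,1/b\}$. Writing a variance as half the mean squared difference of two independent copies shows that $\sigma_s^b\uparrow\sigma_s$. Fatou's lemma now gives

$$\liminf_{b\to\infty}D_b\ge V. \tag{14}$$

**2: Lower bound.** Let $M^\theta$ have kernels $(1+\theta g_s)K_s$. It belongs to $U_\varepsilon(M)$ for small $\theta$. Its path law has density $\prod_s(1+\theta g_s(x_{s-1},x_s))$ relative to that of $M$. Expanding the product gives

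$$I(M^\theta)=I(M)+\theta D_b+O(\theta^2).$$

Take any sequence of algorithms, adding unused calls so that there are exactly $n$. The likelihood ratio of the calls and answers is $\prod_{k\le n}(1+\theta Y_k)$, where $Y_k$ is (13) evaluated at the $k$th call and its answer. Whatever calls are chosen, the $Y_k$ are bounded martingale differences with conditional variance at most one.

Apply Lemma A.3 with $J=1$ and $T_n=\sqrt n(\hat I_n-I(M))$. A bounded loss is uniformly continuous, so for such a loss the left side of (11) is at least $E\ell(D_b\zeta)$. Let $b\to\infty$ and use (14). Truncating $\ell$ and using monotone convergence proves (a) in general.

**3: Pilot.** For (b), evaluate (6) at $M_n$. The path laws of $M_n$ and $M$ differ by a factor tending uniformly to one. Hence $Z(M_n)\to Z$ and $I(M_n)\to I$, and the bounds (10) with $r=q$ and $\psi\in\{1,\phi\}$ are uniform in $n$. Moreover, $H_s^\psi$ changes by at most $(e^{t\varepsilon_n}-1)H_s^{|\psi|}$. It follows that $h_s(M_n)\to h_s$ in $L^2(\mu_{s-1}K_s)$. By Lemma A.2,

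$$\sum_{s,B}v_{s,B}\to V<\infty. \tag{15}$$

Let $R^\psi,R'^\psi$ denote $\psi(x_t)\Lambda_{s:t}$ on the two continuations of a fork. Then

$$EG_B=\mu_{s-1}(B),\qquad EG_BR^\psi=(\mu_{s-1},1_BK_sH_s^\psi),$$
$$EG_BR^\psi R'^\chi=\big(\mu_{s-1},1_BK_s(H_s^\psi H_s^\chi)\big).$$

For $\psi,\chi\in\{1,\phi\}$, these variables have bounded moments of order $r=\min(q/2,2)>1$, by (10) and the Cauchy–Schwarz inequality. By (22) in the Appendix, the error of each pilot average has $r$th absolute moment at most $Cn_0^{1-r}$. There are $O(L)$ averages, and $n_0=n^{1-o(1)}$. So with probability at least $1-n^{-c}$, all are within $n^{-c}$ of their means.

Each $\hat v_{s,B}^2$ is a function of a fixed number of these averages. This function equals $v_{s,B}^2$ at their means and is uniformly Lipschitz nearby. After reducing $c$, we obtain for large $n$

$$P\Big(\max_{s,B}|\hat v_{s,B}-v_{s,B}|\le n^{-c}\Big)\ge1-n^{-c}. \tag{16}$$

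**4: Allocation.** Define

$$w_n=n\sum_{s,B}v_{s,B}^2/n_{s,B}. \tag{17}$$

On the event in (16), for large $n$, we have $a_{s,B}\ge v_{s,B}$ and $\sum a_{s,B}=V+o(1)$. The Cauchy–Schwarz inequality and (7) then give

$$\Big(\sum v_{s,B}\Big)^2\le w_n\le(1-2/L)^{-1}\sum a_{s,B}\sum v_{s,B}.$$

Both sides tend to $V^2$. Off that event, the first term of (7) still gives $w_n\le CL^2=n^{o(1)}$. Hence $w_n\to V^2$ in $L^{q/2}$, and Proposition 3.1 below proves (b).

The final assertion follows from (a) and (b), because the sequence $M_n$ is arbitrary. □

**Proposition 3.1:** In the setting of Theorem 3.1(b), run steps 3–4 of Algorithm 1 with any allocation determined by the pilot. Suppose that $n_*\le n_{s,B}\le n$ for a deterministic $n_*=n^{1-o(1)}$, and that $w_n$ is bounded in $L^{q/2}$. Then

$$nE(\hat I_n-I(M_n))^2=Ew_n+o(1).$$

If also $w_n\to w$ in probability for a constant $w$, then $\sqrt n(\hat I_n-I(M_n))$ converges in law to $\sqrt w\,\zeta$, with convergence of absolute moments of order $p<q$.

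*Proof.* All quantities refer to $M_n$. Apply (9) to $\psi=(\phi-I)/Z$, for which $(\mu_t,\psi)=0$, and put $S_n=\sqrt n\sum_id_i$. By (8) and (10),

$$n^{q/2}\sum_iE|d_i|^q\le Cn^{q/2}n_*^{1-q}\to0. \tag{18}$$

The predictable variance $W_n$ of $S_n$ is (17), with $\mu_{s-1}$ replaced by $\mu_{s-1}^n$ in (6). Apply Lemma A.1 to $1_B$ and $1_BK_sh_s$ with exponent $q$, and to $1_BK_sh_s^2$ with exponent $q/2$. Since all masses are at most one, the replacement changes each $v_{s,B}^2$ by $O(n^{-c})$ in $L^{q/2}$. Therefore

$$\|W_n-w_n\|_{q/2}\le CL(n/n_*)n^{-c}\to0 .$$

In particular, $ES_n^2=Ew_n+o(1)$. The martingale Rosenthal inequality [18, Thm. 2.12] bounds $E|S_n|^q$ by a constant times the sum of $EW_n^{q/2}$ and the left side of (18). Thus $S_n$ is bounded in $L^q$. If $W_n\to w$ in probability, the Lyapunov condition (18) and the martingale central limit theorem [18, Cor. 3.1] show that $S_n$ converges in law to $\sqrt w\,\zeta$.

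It remains to normalize. Put $Z^n=(\mu_t^n,1)$. By Lemma A.1, $\|Z^n-Z\|_r\le C_rn_*^{-1/2}$ for all $r\ge2$. Hence $P(Z^n<Z/2)$ decays faster than every power of $n$. On $\{Z^n\ge Z/2\}$, for large $n$,

$$\sqrt n(\hat I_n-I)-S_n=S_n(Z-Z^n)/Z^n .$$

In all cases, $\sqrt n|\hat I_n-I|\le L|S_n|+\sqrt n|I|$. Hölder's inequality shows that $\sqrt n(\hat I_n-I)-S_n\to0$ in $L^p$ for every $p<q$. All the claims follow. □

The proof of (11) perturbs each time step differently. If the algorithm knows that $K_1=\dots=K_t=K$, that perturbation is no longer allowed.

*Remark 3.3:* Suppose that $\mu_{s-1}$ has density $m_{s-1}$ for $s\ge1$. With one common perturbation of $K$, of information at most one per call, the largest derivative of $I$ is

$$\sigma_0(0)+\int\operatorname{sd}_{K(\cdot|x)}\Big(\sum_{s\ge1}m_{s-1}(x)h_s\Big)dx ,$$

where sd denotes standard deviation. This is the constant that the Cramér–Rao argument yields, and it can be strictly smaller than $V$. For example, take $x_s=-x_{s-1}+v_s$ with standard Gaussian $x_0$ and $v_s$, and let $\rho_s=1$, $\phi(x)=x$ and $t\ge2$. Then $h_s(z)=(-1)^{t-s}z$, and the terms partly cancel. The next theorem shows that the smaller constant cannot be attained.

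**Theorem 3.2:** Assume H0 and H1. Suppose that $K_1=\dots=K_t=K$, and that $\pi_0$ and $K$ have bounded Lebesgue densities. Then (11) remains true when $U_\varepsilon(M)$ is restricted to models with $K_1'=\dots=K_t'$. Hence, under H2, Algorithm 1 is optimal in this class too.

*Proof.* We first let a hidden label carry the perturbation to the right time step. We then conceal the label in the fine structure of the state space.

**1: Hidden labels.** Fix $b$ and the functions (13). Let $A$ be large, $\delta=A^{-2}$ and $S(a)=A\tanh(a/A)$. A label is an array $\lambda=(\lambda_{s,r})_{1\le r\le s\le t}$. Let $Q$ be the law of a label whose coordinates are independent with density $e^{-|a|}/2$. A fresh $\xi\sim Q$ is drawn with each new state.

The initial state has law $(1+\theta g_0)\pi_0$. Its label is $\xi$, with $\theta\delta^{-s}$ added to coordinate $(s,s)$ for each $s$. From $(x,\lambda)$, the next state has law

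$$\Big(1+\delta\sum_{s=1}^tS(\lambda_{s,1})g_s(x,z)\Big)K(dz|x), \tag{19}$$

and its label is

$$\lambda'_{s,r}=\xi_{s,r}+\delta S(\lambda_{s,r+1})\quad(r<s),\qquad\lambda'_{s,s}=\xi_{s,s}.$$

This transition does not depend on time. Let $\Gamma(x,\lambda;z,\lambda')$ be its density relative to $K(dz|x)Q(d\lambda')$. Let $\Gamma_0^\theta$ be the initial density relative to $\pi_0\otimes Q$.

Shifting a Laplace density by $a$ changes it by a factor within $e^{\pm|a|}$, and $|\delta S|\le1/A$. So for large $A$, and $|\theta|\le\theta_0(A)$, both $\Gamma$ and $\Gamma_0^\theta$ lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$.

**2: Information.** Tile $\mathbb R^{n_x}$ with cubes of side $\Delta$. Define an *ideal simulator* that keeps a table of labels indexed by cubes. A call to $K$ at $x$ uses the label stored for the cube of $x$. If there is none, one is drawn from $Q$ and stored. The label of each answer is written into the table, replacing any previous entry for its cube. The algorithm sees only states.

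Give an initial label depth $0$, and a label drawn directly from $Q$ depth $\infty$. A label produced from one of depth $k$ has depth $k+1$.

Hold all draws from $Q$ fixed. By induction, the only coordinates of a label of depth $k$ that depend on $\theta$ are $\lambda_{s,s-k}$ with $s>k$. The derivative of such a coordinate is $\delta^{k-s}$ times a product of $k$ values of $S'$. Consequently, at most one term of (19) depends on $\theta$, namely $s=k+1$. The derivative of its coefficient is a product $\chi\in[0,1]$ of $s$ values of $S'$. The second derivative is bounded for fixed $A$.

Now add all draws from $Q$ to the observations. Their law does not depend on $\theta$. Relative to $\theta=0$, each call contributes a likelihood factor $1+\theta Y_k+\theta^2Y_k'(\theta)$, where $Y_k$ and $Y'_k(\theta)$ are bounded martingale differences. For a call to $\pi_0$, $Y_k=g_0$. For a call to $K$, $Y_k$ is either zero or $\chi g_s$ divided by the bracket in (19) at $\theta=0$. Thus Lemma A.3 applies with $J=1+O(1/A)$, for every algorithm and every choice of $\Delta=\Delta_n$.

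**3: Sensitivity.** Let $I_A(\theta)$ be the conditional expectation (2) in the labelled system. Along one trajectory, the labels evolve autonomously. Given the labels, the state path has a density relative to its law under $M$. That density is $1+\theta g_0$ times the product of the brackets in (19).

At $\theta=0$, the density is $1+O(1/A)$. Its derivative is

$$\sum_{s=0}^t\chi_sg_s(x_{s-1},x_s)+O(1/A),$$

where $\chi_0=1$ and $\chi_s$ is a product of $s$ values of $S'$. The arguments of $S'$ are Laplace variables shifted by at most $1/A$. Hence $\chi_s\to1$ in probability as $A\to\infty$. By dominated convergence, $I_A'(0)\to D_b$.

**4: Concealment.** Assign independent labels with law $Q$ to all cubes, and let $\lambda(x)$ be the label of the cube containing $x$. Define a random model $M^{\theta,\lambda}$ by

$$\pi_0'(dz)\propto\Gamma_0^\theta(z,\lambda(z))\,\pi_0(dz),\qquad K'(dz|x)\propto\Gamma(x,\lambda(x);z,\lambda(z))\,K(dz|x).$$

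Every realization is time invariant and belongs to $U_\varepsilon(M)$.

Simulate this model by rejection sampling. Propose from $K(\cdot|x)$ or $\pi_0$, accept with probability $e^{-\varepsilon/2}\Gamma$ or $e^{-\varepsilon/2}\Gamma_0^\theta$, and reveal each cube's label when it is first needed. The ideal simulator can be run in the same way, except that every proposal receives a fresh label and rejected labels are discarded. The two can be coupled to agree until one of the following occurs:

- a proposal falls in a cube already touched by a call or a proposal;
- a call falls in the cube of an earlier rejected proposal.

We bound both events in the ideal simulator. There the number of proposals per call is geometric with mean $e^{\varepsilon/2}$. Each proposal hits a given cube with probability $O(\Delta^{n_x})$, since the densities are bounded. So the first event has probability $O(n^2\Delta^{n_x})$.

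Given a call and its input label, the rejected proposals are independent of the accepted pair, and hence of all later calls. The expected number of them in a given cube is $O(\Delta^{n_x})$. So the second event obeys the same bound. Averaged over the cube labels, the law of the algorithm's output is therefore within $Cn^2\Delta^{n_x}$ of its ideal law in total variation, uniformly in $\theta$.

Apply this coupling also to the procedure that simply simulates two trajectories. Let $F$ be a bounded function of a trajectory, and regard its expectation under $M^{\theta,\lambda}$ as a random variable. As $\Delta\to0$, the first two moments of this variable converge to the expectation of $F$ in the labelled system and to its square. So the variable converges in probability.

The same holds for integrable $F$ by truncation, because all the path laws are dominated by a constant times that of $M$. Taking $F=\Lambda_{0:t}$ and $F=\phi(x_t)\Lambda_{0:t}$ shows that $I(M^{\theta,\lambda})\to I_A(\theta)$ in probability, uniformly for $|\theta|\le\theta_0$.

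**5: Conclusion.** Choose $\Delta_n$ so small that the total variation error is at most $1/n$ and

$$\sup_{|\theta|\le\theta_0}P\big(|I(M^{\theta,\lambda})-I_A(\theta)|>1/n\big)\le1/n .$$

Let $\ell$ be bounded. For each $\theta$, the worst risk over time-invariant models is at least the risk averaged over $\lambda$. This average is within $o(1)$ of the ideal risk for estimating $I_A(\theta)$. Lemma A.3, with $T_n=\sqrt n(\hat I_n-I_A(0))$, gives the lower bound $E\ell(I_A'(0)\zeta/\sqrt J)$. Let $A\to\infty$, then $b\to\infty$, and finally remove the bound on $\ell$ by monotone convergence. □

The lower bounds also say something about individual models. On $\mathcal M=\bigcup_\varepsilon U_\varepsilon(M)$, define the distance between $M'$ and $M''$ as the least $\varepsilon$ with $M''\in U_\varepsilon(M')$. This makes $\mathcal M$ a complete metric space.

**Corollary 3.1:** Assume H0 and H1, and fix $p>0$ and any sequence of algorithms. The models $M'\in\mathcal M$ for which

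$$\limsup_n n^{p/2}E_{M'}|\hat I_n-I(M')|^p<V(M')^pE|\zeta|^p$$

form a meagre set. Under the assumptions of Theorem 3.2, the same holds within the time-invariant models.

*Proof.* For fixed $n$, the scaled risk is lower semicontinuous in $M'$, since its truncations are continuous. So the set $F_{k,a}$ on which it is at most $a$ for all $n\ge k$ is closed. At an interior point of $F_{k,a}$, the lower bound gives $V(M')^pE|\zeta|^p\le a$. Every model in the statement therefore lies on the boundary of some $F_{k,a}$ with $a$ rational. These countably many boundaries are nowhere dense. □

Algorithm 1 uses the whole measurement record to allocate its calls. We next impose real-time operation. Let the measurements take finitely many values and be generated by the system itself, independently of the calls. The likelihoods are then probabilities.

A *recursive filter with budget $N$* may make $o(N)$ arbitrary calls in advance, and $N$ calls to $\pi_0$. After receiving $y_s$, it makes at most $N$ calls to $K_s$ and outputs $\hat I^{(s)}$. We now allow vector-valued $\phi$, such as $\phi(x)=x$. The risk is

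$$\mathcal R_N(M)=\sum_{\tau=1}^tE\big|\hat I^{(\tau)}-E(\phi(x_\tau)\mid y_{1:\tau})\big|^2 .$$

By orthogonality, this is the total mean square error in excess of that of the optimal filter.

A *task* $\alpha$ consists of a component of $\phi$ and a record $y_{1:\tau}$, $1\le\tau\le t$, of probability $P(\alpha)>0$. Let $I_\alpha$, $h_{s,\alpha}$ and $\sigma_{s,\alpha}$ be the quantities of Section II for that task. Write $\alpha\succeq y_{1:s}$ if its record begins with $y_{1:s}$. Define

$$\bar\sigma_s^2=\sum_{\alpha\succeq y_{1:s}}\frac{P(\alpha)}{P(y_{1:s})}\,\sigma_{s,\alpha}^2,\qquad c_s=(\mu_{s-1},\bar\sigma_s),\qquad V_{\rm rec}^2=\sum_{s=0}^tEc_s^2. \tag{20}$$

Both $\bar\sigma_s$ and $c_s$ depend on $y_{1:s}$, and the expectation is over that record.

**Theorem 3.3:** Suppose that the measurements take finitely many values and that, for some $q>2$, $E|\phi(x_\tau)|^q<\infty$ for $1\le\tau\le t$. Then every sequence of recursive filters satisfies, for each $\varepsilon>0$,

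$$\liminf_{N\to\infty}\ \sup_{M'\in U_\varepsilon(M)}N\mathcal R_N(M')\ge V_{\rm rec}^2 .$$

There is a recursive filter, not depending on $M$, such that $N\mathcal R_N(M_N)\to V_{\rm rec}^2$ whenever $M_N\in U_{\varepsilon_N}(M)$ and $\varepsilon_N\to0$.

*Proof.*

**1: Lower bound.** Clip each $h_{s,\alpha}$ at $b$, and define $\bar\sigma_s^b$ accordingly. Put

$$g_{s,\alpha}(x,z)=c_s\,\frac{h^b_{s,\alpha}(z)-K_sh^b_{s,\alpha}(x)}{\max\{\bar\sigma_s^b(x),1/b\}},$$

using the first $s$ measurements of $\alpha$. Put $g_{s,\alpha}=0$ if the record is shorter than $s$. For every $x$ and $y_{1:s}$,

$$\sum_{\alpha\succeq y_{1:s}}P(\alpha)\int g_{s,\alpha}^2(x,z)K_s(dz|x)\le P(y_{1:s})\,c_s^2. \tag{21}$$

Use the kernels $(1+\sum_\alpha\theta_\alpha g_{s,\alpha})K_s$. Draw the $\theta_\alpha$ independently with density $r^{-1}\cos^2(\pi\theta/(2r))$ on $[-r,r]$. Write $\eta$ for quantities that tend to zero with $r$, uniformly in $N$.

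Fix the record of a task $\alpha$. Let $J_\alpha$ be the Fisher information for $\theta_\alpha$ in the calls preceding $\hat I_\alpha$, averaged over $\theta$. Let $D_\alpha$ be the average of $\partial I_\alpha/\partial\theta_\alpha$. The van Trees inequality [19] in the coordinate $\theta_\alpha$ states that the averaged squared error is at least $D_\alpha^2/(J_\alpha+\pi^2/r^2)$. Hence

$$NE(\hat I_\alpha-I_\alpha)^2\ge2D_\alpha-(J_\alpha+\pi^2/r^2)/N .$$

A call at $(s,x)$ contributes at most $(1+\eta)\int g_{s,\alpha}^2(x,z)K_s(dz|x)$ to the information. Since the filter is recursive, the calls at step $s$ have the same law for all $\alpha\succeq y_{1:s}$. So (21) gives

$$\sum_\alpha P(\alpha)J_\alpha\le(1+\eta)NV_{\rm rec}^2+o(N).$$

The covariance bound used for (14) gives

$$\sum_\alpha P(\alpha)D_\alpha\ge\sum_sE\Big[c_s\Big(\mu_{s-1},\frac{(\bar\sigma_s^b)^2}{\max\{\bar\sigma_s^b,1/b\}}\Big)\Big]-\eta .$$

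The sum on the right tends to $V_{\rm rec}^2$ as $b\to\infty$. Finally, the perturbed probability of each record is at least $(1-\eta)P(\alpha)$. Sum over tasks, and let $N\to\infty$, $r\to0$ and $b\to\infty$ in that order. The resulting bound is $2V_{\rm rec}^2-V_{\rm rec}^2$.

**2: Attainment.** Simulate the forks of Algorithm 1 in advance, with $n=N$. This needs no measurements. For all tasks at once, the forks estimate $P(\alpha)$ and $v_{s,B,\alpha}$ with the accuracy (16). Records of probability zero have $\tilde Z=0$ almost surely and contribute nothing. The same accuracy therefore holds for the plug-in estimates of

$$\bar v_{s,B}=\Big(\sum_{\alpha\succeq y_{1:s}}P(\alpha)v_{s,B,\alpha}^2\Big)^{1/2},$$

where all quantities are evaluated at $M_N$.

On receiving $y_s$, let $a_B$ be this estimate plus $L^{-2}$. Perform stage $s$ of step 3 with

$$n_{s,B}=\lfloor N/L^2\rfloor+\Big\lfloor(1-1/L)Na_B\Big/\sum_{B'}a_{B'}\Big\rfloor ,$$

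and output the estimate of step 4. Stage $0$ uses the empty record. This is a recursive filter with budget $N$.

Lemma A.2, applied to the vector $(\sqrt{P(\alpha)}\,h_{s,\alpha})_{\alpha\succeq y_{1:s}}$, gives $\sum_B\bar v_{s,B}\to\sqrt{P(y_{1:s})}\,c_s$. Let $w_{N,\alpha}$ be (17) for task $\alpha$. As in step 4 of the proof of Theorem 3.1,

$$\sum_\alpha P(\alpha)w_{N,\alpha}=\sum_s\sum_{y_{1:s}}N\sum_B\frac{\bar v_{s,B}^2}{n_{s,B}}\to V_{\rm rec}^2\quad\text{in }L^{q/2}.$$

Each $w_{N,\alpha}$ is thus bounded in $L^{q/2}$. Applying Proposition 3.1 to each of the finitely many tasks completes the proof. □

We return to fixed measurements and real $\phi$, and compare the optimum with the ordinary filter. First, $V$ decides which nonnegative unbounded functions admit the Monte Carlo rate at all.

**Proposition 3.2:** Assume H0 and H1, and let $\phi\ge0$ and $\varepsilon>0$. The following are equivalent:

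(i) $V<\infty$.

(ii) For some sequence of algorithms, which may depend on $M$, the error is $O_P(n^{-1/2})$ uniformly over $U_\varepsilon(M)$.

*Proof.* If $V=\infty$, then (11) with bounded losses shows that $\sup_{M'}P_{M'}(\sqrt n|\hat I_n-I(M')|>a)\to1$ for every $a$. So (ii) fails.

Suppose that $V<\infty$, and put $F_s=1+(K_s(H_s^{1+\phi})^2)^{1/2}$. Since $H_s^{1+\phi}=Zh_s+(1+I)H_s^1$ and $H_s^1\le1$,

$$F_s\le2+I+Z\sigma_s+K_sH_s^{1+\phi}.$$

Hence $(\mu_{s-1},F_s)<\infty$.

At stage $s$, draw $N=\lfloor n/(t+1)\rfloor$ independent parents from the measure $F_s\mu^n_{s-1}$, normalized. Give a successor $z$ of a parent $x$ the weight $\rho_s(z)(\mu_{s-1}^n,F_s)/(NF_s(x))$. These are selection weights of the kind used in [7].

The measures are unbiased, and the error telescopes over stages as in (9). For $\psi\in\{1,\phi\}$, stage $s$ has conditional variance at most $C(\mu^n_{s-1},F_s)^2/N$, uniformly over $U_\varepsilon(M)$. Also $E(\mu^n_{s-1},F_s)\le C$. By the Markov and Chebyshev inequalities, each stage error is uniformly $O_P(n^{-1/2})$. The normalizing constant is bounded below on $U_\varepsilon(M)$, so the ratio $(\mu_t^n,\phi)/(\mu_t^n,1)$ satisfies (ii). □

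*Remark 3.4:* Take a random walk with standard Gaussian initial state and increments. Let $\rho_s=1$ and $\phi(x)=e^{ax^2}$ with $0<a<1/(2t+2)$. The ordinary filter has infinite variance once $a\ge1/(4t+4)$. Gaussian integration shows that $(K_s(H^\phi_s)^2)^{1/2}$, when finite, is proportional to $\exp\{ax^2/(1-2a(t-s+2))\}$. Since $\mu_{s-1}$ is centred Gaussian with variance $s$, we have $V<\infty$ exactly when $a<1/(2t+4)$. For large $t$, this is nearly the whole range in which $\phi$ is integrable.

Second, $V$ grows only polynomially whenever no single transition can raise the likelihood of the remaining data by more than a fixed factor.

**Proposition 3.3:** Assume H0 and H1. Suppose that $H_s^1(z)\le\kappa K_sH_s^1(x)$ for $\mu_{s-1}(dx)K_s(dz|x)$-almost all $(x,z)$ and all $s$. Then

$$V^2\le\kappa(t+1)^2\operatorname{Var}(\phi(x_t)\mid y_{1:t}).$$

*Proof.* Put $\psi=\phi-I$. By the Cauchy–Schwarz inequality, $(H_s^\psi)^2\le H_s^1H_s^{\psi^2}$. Hence $Z^2\sigma_s^2\le\kappa\,(K_sH_s^1)(K_sH_s^{\psi^2})$. A second application gives $Z(\mu_{s-1},\sigma_s)\le(\kappa Z(\mu_t,\psi^2))^{1/2}$. Sum over $s$. □

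*Remark 3.5:* For the ordinary filter with multinomial resampling and $n$ calls, the asymptotic variance of the scaled error is [5], [6]

$$(t+1)\sum_s(\mu_{s-1},1)(\mu_{s-1},K_sh_s^2).$$

Take a random walk whose initial state and increments are uniform on $[-1,1]$. Let $\phi(x)=x$, $\rho_s=1$ for $s<t$, and $\rho_t(x)=e^{-|t+1-x|}$. The term $s=t$ alone is at least $c(\coth1)^{t+1}$, with $c$ independent of $t$. Proposition 3.3 applies with $\kappa=e$ and gives $V^2\le e(t+1)^3$.

## IV. CONCLUSION

For a fixed horizon, bounded likelihoods and a posterior moment of order above two, the best error obtainable from $n$ simulator calls is asymptotically Gaussian with variance $V^2/n$, in the local minimax sense. One particle filter attains it for all such models. Time invariance brings no gain when the densities are bounded, and (20) gives the corresponding limit for recursive filters with finitely valued measurements. These are first-order results. They do not bound how large $n$ must be before the limit is approached, and the pilot was chosen for ease of analysis rather than for performance at moderate $n$.

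## APPENDIX

We use Burkholder's inequality [18, Thm. 2.10]. For martingale differences $d_i$ and $r>1$,

$$E\Big|\sum_i d_i\Big|^r\le C_rE\Big(\sum_i d_i^2\Big)^{r/2}. \tag{22}$$

For $r\le2$, the right side is at most $C_r\sum_iE|d_i|^r$.

**Lemma A.1:** Assume H1, and let the allocation be determined by the pilot with $n_{s,B}\ge n_*$. For $r>1$,

$$E|(\mu_s^n-\mu_s,\psi)|^r\le Cn_*^{-\min(r/2,\,r-1)}(\mu_s,|\psi|^r),$$

where $C$ depends only on $r$ and $t$.

*Proof.* Use (9) with final time $s$, and write $d_i=\omega_iX_i$. We have $\omega_i\le1/n_*$ and $\sum_i\omega_i\le t+1$. Jensen's inequality for $r\ge2$, or subadditivity for $r\le2$, gives

$$\Big(\sum_id_i^2\Big)^{r/2}\le Cn_*^{-\min(r/2,\,r-1)}\sum_i\omega_i|X_i|^r .$$

By (8) and (10), the last sum has expectation at most $2^r(t+1)(\mu_s,|\psi|^r)$. Now apply (22). □

**Lemma A.2:** Let $\mu$ have mass in $(0,1]$, let $K$ be a Markov kernel, and let $h\in L^2(\mu K)$ be vector valued. Put $\sigma^2=K|h|^2-|Kh|^2$ and

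$$v_B(\mu,K,h)^2=\mu(B)(\mu,1_BK|h|^2)-|(\mu,1_BKh)|^2 .$$

Suppose that $\mu^{(n)}$ and $K^{(n)}$ differ from $\mu$ and $K$ by factors tending uniformly to one, and that $h^{(n)}\to h$ in $L^2(\mu K)$. Then

$$\sum_{B\in\mathcal P_n}v_B(\mu^{(n)},K^{(n)},h^{(n)})\to(\mu,\sigma).$$

*Proof.* We have $v_B^2=\mu(B)\min_a(\mu,1_BK|h-a|^2)$. So replacing $\mu^{(n)},K^{(n)}$ by $\mu,K$ changes every term by a factor tending uniformly to one. By the triangle and Cauchy–Schwarz inequalities, replacing $h^{(n)}$ by $h$ then changes the sum by at most $\|h^{(n)}-h\|_{L^2(\mu K)}$.

Let $E_n$ be conditional expectation given $\mathcal P_n$ under the normalized $\mu$. The remaining sum equals

$$\int\big(E_nK|h|^2-|E_nKh|^2\big)^{1/2}d\mu .$$

By martingale convergence, the expression in brackets tends to $\sigma^2$ in $L^1(\mu)$. The inequality $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$ finishes the proof. □

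**Lemma A.3:** For $|\theta|\le\theta_0$, let $P_{n,\theta}$ have density $\prod_{k=1}^n(1+\theta Y_k+\theta^2Y_k'(\theta))$ relative to $P_{n,0}$. Suppose that under $P_{n,0}$, the variables $Y_k$ and $Y'_k(\theta)$ are martingale differences, bounded uniformly in $n$, $k$ and $\theta$. Suppose also that $j_k=E(Y_k^2\mid\text{past})\le J$. Then, for any statistics $T_n$, real number $D$ and bounded loss $\ell$,

$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{n}\ \max_{u\in F}E_{n,u/\sqrt n}\,\ell(T_n-Du)\ge E\ell(D\zeta/\sqrt J). \tag{23}$$

*Proof.* The Hájek–Le Cam local asymptotic minimax theorem [20, Thm. 3.11.5] asserts (23) whenever, under $P_{n,0}$ and for each $u$,

$$\log\frac{dP_{n,u/\sqrt n}}{dP_{n,0}}=uX_n-\frac{Ju^2}2+o_P(1), \tag{24}$$

with $X_n$ converging in law to $\sqrt J\zeta$. We enlarge the experiment so that (24) holds. This does not change the law of $T_n$.

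At step $k$, add a conditionally independent Gaussian observation $G_k$ with mean $\theta(J-j_k)$ and variance $J-j_k$. The log likelihood ratio becomes

$$\theta\sum_k(Y_k+G_k)-\frac{n\theta^2J}2+\theta^2\sum_k\Big(Y_k'(\theta)-\frac{Y_k^2-j_k}2\Big)+O(n|\theta|^3).$$

For $\theta=u/\sqrt n$, the last two terms are $O_P(n^{-1/2})$. The martingale differences $Y_k+G_k$ have conditional variance exactly $J$ and bounded fourth moments. The martingale central limit theorem therefore gives (24). □
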